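\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the computability of nearly optimal convex invariants in single-path linear loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Program analysis by convex polyhedra relies on widening, which comes with no guarantee of precision.
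For general linear transition systems, undecidability rules out such a guarantee.

In this article, we obtain one for all single-path loops over the reals: systems whose initial states and transition relation are each given by a conjunction of non-strict rational linear inequalities.
Given such a loop, a bounded box and $\varepsilon>0$, an algorithm computes a convex semialgebraic inductive invariant that, inside the box, lies within distance $\varepsilon$ of the least closed convex inductive invariant.
Under a decidable non-resonance condition, the computed invariant can be a convex polyhedron with algebraic coefficients.
The main step is a density theorem for the nonnegative solutions of underdetermined systems of linear recurrences.
\end{abstract}

\section{Introduction}

An \emph{inductive invariant} of a program is a set of states that includes the initial ones and that no transition can leave.
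The analysis of Cousot and Halbwachs~\cite{CH78} looks for one among convex polyhedra.
It builds an increasing sequence of polyhedra, each contained in every closed convex inductive invariant.
Since this sequence need not stop, the analysis extrapolates by \emph{widening}.
The result is sound, but one does not know how much has been lost.

Monniaux~\cite{Mon19} asked whether such heuristics are necessary.
He proved that the existence of a polyhedral inductive invariant excluding a bad state is undecidable when a quadratic guard is allowed.
Fijalkow et al.~\cite{FLOOPW} proved undecidability for unions of polyhedra and unguarded affine programs.
Monniaux~\cite{Mon26} recently settled the original question by removing the quadratic guard.
For general linear programs, his construction even forbids approximating the best convex invariant (Remark~\ref{rem:multi}).

The other half of the question is where heuristics are \emph{not} necessary, and less is known about it; see~\cite[\S4]{Mon23}.
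Optimal invariants are computable when the normal vectors of the constraints are fixed in advance~\cite{GM12}.
Abstract acceleration is precise for special updates such as translations~\cite{GH06}, and gives over-approximations for general linear updates~\cite{JSS14}.
For a stable linear map with bounded additive inputs and no guard, the least invariant can be approximated by inductive polyhedra~\cite{RKKM05}.
For the orbit of a single linear map, there are decision procedures for non-convex invariants~\cite{ACOW22,FLOOPW}.

We consider \emph{single-path loops}, also called linear-constraint loops~\cite{BGOW25}, in which the transition relation is an arbitrary convex polyhedron.
They allow conjunctive guards, affine assignments and nondeterministic inputs, in any dimension.
Their termination over the reals was only recently shown to be decidable~\cite{KOW26,ZZG26}.
We know of no earlier analysis with a guarantee of precision for this class.
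Perturbing the loop to make it robust does not provide one, because the best invariant is discontinuous in the data.
For the loop ``$x:=a$; while $0\le x\le 1$ do $x:=2x$'', it is $\{0\}$ if $a=0$ and $[a,2]$ if $0<a\le1$.

We show that the least closed convex inductive invariant of every single-path loop can be computed to any precision on any bounded region, the approximations being themselves inductive (Theorem~\ref{thm:main}).
No stability, boundedness or genericity assumption is made on the loop.
The approximations are semialgebraic in general, and polyhedral in the absence of resonance (Theorem~\ref{thm:poly}).

The proof works on inequalities rather than on states, as in the duality theory of convex processes~\cite{AFO86}.
An inequality valid on the best invariant follows from another inequality one step earlier, which follows from a third, and so on.
We prove that a slight change of the first inequality allows this infinite chain to be replaced by a linear recurrence sequence whose correctness has a finite certificate.

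\section{Approximability of the least convex inductive invariant}
\label{sec:main}

\begin{definition}[Single-path loop]
A \emph{loop} is a pair of convex polyhedra $X\subseteq\RR^d$ and $R\subseteq\RR^d\times\RR^d$, given by non-strict linear inequalities with rational coefficients.
Write $R(S)=\{x'\mid \exists x\in S~(x,x')\in R\}$.
A set $I$ is an \emph{inductive invariant} if $X\subseteq I$ and $R(I)\subseteq I$.

Let $C_0=X$, let $C_{n+1}$ be the closed convex hull of $X\cup R(C_n)$, and let $C_\infty$ be the closure of $\bigcup_n C_n$.
\end{definition}

The $C_n$ form a computable increasing sequence of rational polyhedra, and every closed convex inductive invariant contains $C_\infty$.
A rational polyhedron is inductive over $\QQ$ if and only if it is inductive over $\RR$, so $C_\infty$ also limits what polyhedral analysis can achieve over the rationals.

\begin{theorem}\label{thm:main}
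For every loop, $C_\infty$ is an intersection of closed convex semialgebraic inductive invariants. In particular, it is the least closed convex inductive invariant.

There is an algorithm that, given a loop and rationals $M,\varepsilon>0$, outputs an integer $n$ and a closed convex semialgebraic inductive invariant $I$ such that
\begin{equation}\label{eq:approx}
I\cap[-M,M]^d\subseteq C_n+[-\varepsilon,\varepsilon]^d .
\end{equation}
\end{theorem}

If $X$ and $R$ are bounded, a large enough box is itself inductive.
In that case $C_\infty$ is computable in Hausdorff distance, and the best bound that closed convex invariants can prove on a rational linear expression is computable to any precision.

\begin{corollary}\label{cor:sep}
Consider a loop and a bounded rational polyhedron $Z$ of bad states.
If a closed convex inductive invariant is disjoint from $Z$, then a semialgebraic one is.
There is a procedure that decides whether such an invariant exists, and that terminates except possibly when $C_\infty$ meets $Z$ but not the interior of~$Z$.
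\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and the compactness of $Z$.
Search in parallel for a closed convex semialgebraic inductive invariant disjoint from $Z$, using the decidability of real closed fields, and for an $n$ such that $C_n$ meets $Z$.
If $C_\infty$ meets the interior of $Z$, then so does some $C_n$.
\end{proof}

Theorem~\ref{thm:main} rests on a statement about sequences.
We write $f\lesssim g$ if $f\le Cg$ for some constant $C>0$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

\begin{definition}[Tame solution]
Let $\sigma$ be the shift, $(\sigma y)(t)=y(t+1)$.
Given a matrix $P$ over $\RR[\lambda]$ with $m$ columns, a \emph{solution} of $P$ is a sequence $y:\NN\to\RR^m$ with $P(\sigma)y=0$.

A \emph{linear recurrence sequence} (LRS) is a sequence annihilated by a nonzero scalar polynomial in $\sigma$. Equivalently, it is eventually equal to an exponential polynomial.
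A scalar LRS $u$ is \emph{tame} if it is nonnegative and, for large $t$, either $u(t)=0$ or $u(t)\asymp t^k\rho^t$, for some fixed $k\in\NN$ and $\rho>0$.
A vector sequence is tame if its coordinates are.
\end{definition}

\begin{theorem}\label{thm:dense}
Every nonnegative solution of $P$ of at most exponential growth is a pointwise limit of tame solutions of $P$.
\end{theorem}

The system $P$ may be underdetermined, so its solutions need not be LRS.
We prove Theorem~\ref{thm:dense} in Sections~\ref{sec:dense} and~\ref{sec:critical}.
Here we derive Theorem~\ref{thm:main} from it.

Fix real matrices $E_0,E_1$ with $q$ columns.
Say that $x'$ is a \emph{successor} of $x$ if $E_0x+E_1x'\ge0$.
A \emph{path} is a sequence $(x_t)$ in which, at each step $t$, $x_{t+1}$ is a successor of $x_t$.
A set is \emph{recurrent} if each of its elements has a successor in it.
The next lemma adapts to the reals the proof of~\cite[Lemma~7]{ZZG26}, which concerns integer paths and is credited there to Wang and Tan.

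\begin{lemma}\label{lem:path}
A point that starts paths of every finite length starts an infinite path of at most exponential growth.
\end{lemma}

\begin{proof}
Call a row of the system \emph{loose at $t$} if, for every $n>t$, it is strict at step $t$ of some path of length $n$ from $0$.
By prepending $0$, it is then loose at $t+1$.
Choose $s\ge1$ such that every row that is loose somewhere is loose at $s-1$, and call the other rows \emph{rigid}.
Summing paths gives, for each $n$, a path $v$ of length $n$ with $v_0=v_1=0$ on which all non-rigid rows are strict from step $s$ on.

Let $U_j$ be the space of endpoints of sequences of length $j$ from $0$ that satisfy the rigid rows with equality, the other rows being ignored.
These spaces increase, and $U_j$ determines $U_{j+1}$, so they are constant from $j=q$ on.
Put $h=s+q$.
By the definition of rigid rows, there is $L\ge h$ such that they hold with equality in the first $h$ steps of every path of length $L$ from $0$.

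Let $x$ be a path of length $n\ge L$.
The paths of length $L$ from $x_0$ form a polyhedron, each minimal face of which contains a point of norm $\lesssim|x_0|$.
By the decomposition theorem for polyhedra~\cite[Ch.~8]{Sch86}, $x=u+r$ on $[0,L]$, where $u$ is a path from $x_0$ of norm $\lesssim|x_0|$ and $r$ is a path from $0$.
Since $r_h\in U_h=U_q$, there is a sequence $r'_0,\dots,r'_h$ that satisfies the rigid rows with equality, with $r'_0=\dots=r'_s=0$ and $r'_h=r_h$.
Replace $x$ by $u+r'$ on $[0,h]$.
Only non-rigid rows can fail, and only from step $s$ on, so adding a large multiple of $v$ gives a path.

Thus $x_0$ has a successor of norm at most $C|x_0|$ that starts a path of length $n-1$, where $C$ depends only on $E_0,E_1$.
The points starting paths of a given length form a closed polyhedron.
By compactness, a point that starts paths of all lengths has a successor with the same property, of norm at most $C$ times its own.
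Iterating proves the lemma.
\end{proof}

The following construction is a variant of the trajectory cones of~\cite{ACOW22}.

\begin{lemma}\label{lem:rec}
A point that starts paths of every finite length is a limit of points that belong to semialgebraic recurrent sets.
\end{lemma}

\begin{proof}
Take the path $(x_t)$ of Lemma~\ref{lem:path}, and split $x_t=x_t^+-x_t^-$ into positive and negative parts.
Then $(x_t^+,x_t^-,E_0x_t+E_1x_{t+1})$ is a nonnegative solution of
\begin{equation}\label{eq:pencil}
P=P_0+\lambda P_1=\begin{pmatrix}E&-E&-\mathrm{Id}\end{pmatrix},\qquad E=E_0+\lambda E_1 .
\end{equation}
Conversely, subtracting the second block from the first maps nonnegative solutions to paths.
By Theorem~\ref{thm:dense}, it suffices to include the values of any tame solution $y$ in a semialgebraic set $S$ of nonnegative vectors, such that each $p\in S$ has a $p'\in S$ with $P_0p+P_1p'=0$.

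For large $t$, write $y(t)=\sum_{\rho,k}t^k\rho^t g_{\rho,k}(\omega^t)$.
Here the sum is finite, the $\rho$ are positive, $\omega$ is a tuple of complex numbers of modulus one, and the $g_{\rho,k}$ are $\RR$-linear.
The closure $\GG$ of $\{\omega^t\mid t\in\NN\}$ is a closed subgroup of a torus, hence semialgebraic, and every tail of $(\omega^t)$ is dense in it.

Consider a scalar sequence of this form, and the lexicographically largest $(\rho,k)$ for which $g_{\rho,k}$ is not zero on $\GG$.
The limit points of the sequence divided by $t^k\rho^t$ are the values of $g_{\rho,k}$ on $\GG$.
So this leading coefficient is positive on $\GG$ if the sequence is tame, and all coefficients vanish on $\GG$ if the sequence is eventually zero.

Take an integer $D$ larger than every $k$.
Let $\Pi$ be the semialgebraic set of tuples $(t,(r_\rho)_\rho,\zeta)$ with $t\ge t_0$ real, $\zeta\in\GG$, $r_\rho>0$, and $r_{\rho'}\le t^{-D}r_\rho$ whenever $\rho'<\rho$.
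Put
\[
Y(t,(r_\rho),\zeta)=\sum_{\rho,k}t^kr_\rho\, g_{\rho,k}(\zeta),\qquad
N(t,(r_\rho),\zeta)=(t+1,(\rho r_\rho),\omega\zeta).
\]
For a large integer $t_0$, we have $N(\Pi)\subseteq\Pi$, and $Y(\Pi)$ contains $y(t)$ for all $t\ge t_0$.
Also $Y\ge0$ on $\Pi$, since in each coordinate the other terms are $O(1/t)$ times the leading one.
Finally, $P_0Y+P_1(Y\circ N)$ has the same form as $Y$ and vanishes along $(t,(\rho^t),\omega^t)$, so it vanishes on $\Pi$.
Take $S=Y(\Pi)\cup\{y(t)\mid t<t_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R(X)=\emptyset$, then $C_\infty=X$ is inductive and we may output $I=X$. Assume otherwise.

For affine functions $\ell,\ell'$ on $\RR^d$, say that $\ell'$ is a successor of $\ell$ if
\begin{equation}\label{eq:dual}
\forall x\in X\quad\ell(x)\ge0,\qquad\qquad
\forall (x,x')\in R\quad\ell(x')\ge\ell'(x).
\end{equation}
Testing these conditions on generating points and rays of $X$ and $R$ puts them in the form $E_0\ell+E_1\ell'\ge0$.
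If $S$ is recurrent for this relation, then
\[I_S=\{x\mid\forall\ell\in S~~\ell(x)\ge0\}\]
is a closed convex inductive invariant. It is semialgebraic if $S$ is.

\paragraph{Every point outside $C_\infty$ is excluded by a semialgebraic invariant}
Let $p\notin C_\infty$, and take $\ell$ nonnegative on $C_\infty$ with $\ell(p)<0$.
Apply Farkas' lemma to the nonempty polyhedron $R\cap(C_n\times\RR^d)$.
It shows that any affine function nonnegative on $C_{n+1}$ has a successor nonnegative on $C_n$.
Hence $\ell$ starts paths of every length.
By Lemma~\ref{lem:rec}, some $\tilde\ell$ with $\tilde\ell(p)<0$ lies in a semialgebraic recurrent set $S$, and then $p\notin I_S$.

\paragraph{A suitable invariant can be found}
The points of $[-M,M]^d$ at sup-distance at least $\varepsilon/2$ from $C_\infty$ form a compact set.
Some finite intersection $I$ of the above invariants avoids it.
The open $\varepsilon$-neighbourhoods of the $C_n$ cover the compact set $I\cap[-M,M]^d$, so \eqref{eq:approx} holds for some $n$.

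The set $I$ is defined by a formula with finitely many real parameters.
Closedness, convexity, inductiveness and \eqref{eq:approx} are first-order conditions on these parameters.
The algorithm enumerates the pairs consisting of an integer $n$ and a parametric formula, decides for each whether suitable parameters exist, and outputs real algebraic ones when they do.
\end{proof}

\begin{remark}\label{rem:multi}
The algorithm has no counterpart for linear transition systems with arbitrary control flow and one convex set per location.
\end{remark}

\begin{proof}
In the simulation of counter machines of~\cite{Mon26}, a configuration is represented by a state in which two auxiliary variables are zero.
If the machine halts, the polyhedral invariant built in the proof of~\cite[Lemma~1]{Mon26} contains no such state at an unvisited location.
Add a transition from these states at the rejecting location to the origin of a new location.
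If the machine rejects, that origin is reachable.
If it accepts, the least closed convex invariant is empty at the new location.
Approximating this invariant would separate two recursively inseparable sets.
\end{proof}

\begin{remark}
The set $V$ of states from which a loop has an infinite run is closed and convex.
Membership of a rational state in $V$ is decided by a procedure that terminates off the relative boundary of $V$.
\end{remark}

\begin{proof}
Make $R$ homogeneous by adding a constant coordinate.
By Lemma~\ref{lem:path}, $V$ is the intersection over $n$ of the polyhedra of states that start a run of length $n$, so non-membership is semidecidable.
The states that lie in a semialgebraic recurrent set form a convex subset of $V$, with semidecidable membership.
This subset is dense in $V$ by Lemma~\ref{lem:rec}, so it contains the relative interior of $V$.
\end{proof}

\section{Density of tame solutions}
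\label{sec:dense}

For $\rho>0$, let $\calS_\rho$ be the space of sequences for which all the norms
\[\|y\|_{\rho,K}=\sup_t\,(1+t)^K\rho^{-t}|y(t)|\qquad(K\in\NN)\]
are finite, with the topology they define.
Every LRS in $\calS_1$ decays exponentially.
To \emph{rescale $\mu$ to $1$} is to replace $y(t)$ by $\mu^{-t}y(t)$, $P(\lambda)$ by $P(\mu\lambda)$ and $\rho$ by $\rho/\mu$.
For a set $A$ of coordinates, $A'$ is its complement, and $y_A$ and $P_A$ consist of the corresponding coordinates and columns.

The first lemma is the usual elimination of variables in linear systems theory.

\begin{lemma}\label{lem:lift}
The LRS solutions are dense among the solutions in $\calS_1$.
Moreover, for each $A$ there is a polynomial matrix $P'$ with the following two properties.
\begin{itemize}
\item If $y$ solves $P$, then $y_{A'}$ solves $P'$.
\item There is a continuous linear map $\Lambda$ from the solutions of $P'$ in $\calS_1$ to those of $P$ in $\calS_1$ that sends LRS to LRS and satisfies $(\Lambda w)_{A'}=w$.
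\end{itemize}
\end{lemma}

\begin{proof}
Put $P$ in Smith normal form.
After the corresponding invertible change of variables, each coordinate is either free or annihilated by a nonzero polynomial.
Truncating the free coordinates proves the first claim.

On complex sequences in $\calS_1$, the operator $\sigma-\alpha$ has a continuous right inverse.
It sends $u$ to $\sum_{s<t}\alpha^{t-1-s}u(s)$ if $|\alpha|<1$, and to $-\sum_{s\ge t}\alpha^{t-1-s}u(s)$ otherwise.
By composing and taking real parts, every nonzero real polynomial in $\sigma$ has a continuous right inverse, which necessarily sends LRS to LRS.

Let $UP_AV$ be the Smith form of $P_A$, of rank $r$, and let $P'$ consist of the rows of $UP_{A'}$ after the $r$-th.
The first $r$ equations are solved for $y_A$ by these right inverses.
\end{proof}

Fix a norm $\|\cdot\|=\|\cdot\|_{\rho,K}$ with $\rho\ge1$.
A \emph{cushion} on $A$ is a sequence of tame solutions $u^1,u^2,\dots$ in $\calS_\rho$, vanishing outside $A$, such that for some $\beta\in\NN$
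\[
u^n_i(t)\gtrsim n^{-\beta}e^{-t/n}\quad(i\in A),\qquad \|u^n\|\lesssim n^\beta,
\]
uniformly in $n$ and $t$. A cushion repairs small violations of nonnegativity.

\begin{lemma}\label{lem:cushion}
Suppose there is a cushion on $A$, and let $\varepsilon>0$.
Let $w$ be an LRS solution such that $w_{A'}$ is tame and each $w_i$ with $i\in A$ either decays exponentially or is eventually $\asymp t^k$ for some $k\in\NN$.
If the negative part of $w$ lies in a suitable neighbourhood of $0$ in $\calS_1$, which does not depend on $w$, then some tame solution is within $\varepsilon$ of $w$.
\end{lemma}

\begin{proof}
Scale the cushion so that $u^n_i(t)\ge3n^{-\beta}e^{-t/n}$ for $i\in A$.
Suppose that $w_i(t)\ge-\eta(1+t)^{-2\beta-2}$ for all $i$ and $t$.
Put $u=\eta\sum_{n=1}^Nn^{-\beta-2}u^n$. Then $\|u\|\lesssim\eta$, independently of $N$.

Let $i\in A$. For $t<N$, the term $n=t+1$ makes $w_i(t)+u_i(t)$ nonnegative.
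If $w_i$ decays exponentially and $N$ is large, the term $n=N$ exceeds $|w_i(t)|$ for all $t\ge N$, and $w_i/u_i$ tends to $0$ exponentially.
Otherwise, for $N$ large, $w_i(t)>0$ for all $t\ge N$.
In both cases $w_i+u_i$ is tame.
\end{proof}

The difficult case is that of polynomial growth, where no faster solution is available to absorb errors.
It is handled by the next proposition, proved in Section~\ref{sec:critical}.

\begin{proposition}\label{prop:critical}
Let $x=y-f$ be a solution of at most polynomial growth, where $y\ge0$, $f\in\calS_1$, and no coordinate of $x$ is in $\calS_1$.
Then there are integers $k_i$ and $\eta_0>0$ with the following properties.
\begin{itemize}
\item[(a)] There are tame solutions $u^\eta$, for $0<\eta\le\eta_0$, such that, uniformly in $\eta$ and~$t$,
\[
u^\eta_i(t)\asymp
\begin{cases}(1+t)^{k_i-1}&\text{if }k_i\ge1,\\ \eta^{1-k_i}(1+\eta)^{-t}&\text{if }k_i\le0.\end{cases}
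\]
\item[(b)] For every $\rho>1$ and $t_0$, there are LRS solutions $x'$, arbitrarily close to $x$ in $\calS_\rho$, such that $x'\ge\chi x$ for some $\chi:\NN\to[0,1]$ equal to $1$ on $[0,t_0]$.
Moreover, $x'_i$ is eventually $\asymp t^{k_i-1}$ if $k_i\ge1$, and decays exponentially if $k_i\le0$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We show, by induction on the number $m$ of coordinates, that for every $\rho>0$ each nonnegative solution $y\in\calS_\rho$ is a limit in $\calS_\rho$ of tame solutions.
The case $m=0$ is trivial. The induction hypothesis is used in the following form.
\begin{quote}
$(*)$ If $A\ne\emptyset$ and $f\in\calS_1$ is a solution with $f_{A'}\ge0$, then $f$ is a limit in $\calS_1$ of LRS solutions $\tilde f$ with $\tilde f_{A'}$ tame.
\end{quote}
To obtain $(*)$, approximate $f_{A'}$ by a tame solution $w$ of $P'$.
Then add to $\Lambda w$ an LRS approximation of $f-\Lambda f_{A'}$, viewed as a solution of $P_A$.

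We also use Gordan's alternative, which holds over any ordered field.
Order $\RR(\lambda)$ by the sign just to the left, or just to the right, of a given real number.
After clearing denominators, either $P$ has a nonzero polynomial kernel vector $v\ge0$, or some polynomial combination $p$ of its rows has all entries positive.
In the second case $\sum_ip_i(\sigma)y_i=0$.

Let $\gamma=\limsup|y(t)|^{1/t}$, so that $\gamma\le\rho$. There are three cases.

\paragraph{If $\gamma>0$ and $y\in\calS_\gamma$, then slower solutions form a cushion}
Rescale $\gamma$ to $1$, and apply the alternative to the left of $1$.

Suppose it yields $p$, with $p_i=(1-\lambda)^{j_i}q_i(\lambda)$ and $q_i(1)>0$.
On $\calS_1$, the inverse of $1-\sigma$ takes tail sums.
So, for $j>\max_ij_i$, the sequences $Y_i=(1-\sigma)^{j_i-j}y_i$ are nonincreasing, are at least $y_i$, and satisfy $\sum_iq_i(\sigma)Y_i=0$.
Let $Z=\sum_iq_i(1)Y_i$, and let $D\ge1$ bound the degrees of the $q_i$. Then
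\[Z(t)=\sum_i\bigl(q_i(1)-q_i(\sigma)\bigr)Y_i(t)\lesssim Z(t)-Z(t+D).\]
Hence $Z$ decays exponentially, which contradicts $\gamma=1$.

The alternative therefore yields $v$. Let $A$ be its support.
For a large $n_0$, the solutions $v(\mu_n)\mu_n^t$ with $\mu_n=e^{-1/(n+n_0)}$ form a cushion on $A$, for each of the norms of $\calS_\rho$.
Apply $(*)$ to $f=y$, and then Lemma~\ref{lem:cushion} to $\tilde f$.

In the remaining cases $\gamma<\rho$, and we apply the alternative to the right of~$\gamma$.

\paragraph{If it yields $v$, then a faster solution is a cushion}
Choose $\mu\in(\gamma,\rho)$ with $v(\mu)$ nonnegative and nonzero, and rescale $\mu$ to $1$.
Now $y\in\calS_1$ and $\rho>1$, and there is a nonzero constant nonnegative solution.
It gives a cushion on its support, and we conclude as before.

\paragraph{If it yields $p$, then Proposition~\ref{prop:critical} applies}
For $\lambda>\gamma$, the expression $\sum_ip_i(\lambda)\sum_ty_i(t)\lambda^{-t-1}$ is a polynomial in $\lambda$.
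Its terms are nonnegative near $\gamma$.
Hence $\sum_ty_i(t)\lambda^{-t-1}\lesssim(\lambda-\gamma)^{-\beta}$ for some $\beta$, as $\lambda$ decreases to $\gamma$.
If $\gamma=0$, then $y$ is eventually zero, hence tame.
Otherwise rescale $\gamma$ to $1$, so that $\rho>1$.
Taking $\lambda=1+1/t$ shows that $y$ has at most polynomial growth.

Let $A=\{i\mid y_i\notin\calS_1\}$, which is nonempty since we are not in the first case.
Put $f=\Lambda y_{A'}$ and $x=y-f$.
Then $x$ vanishes outside $A$, and we apply Proposition~\ref{prop:critical} to it as a solution of $P_A$.
Part~(a), with $\eta=\min(\eta_0,1/n)$, gives a cushion on $A$.

Take $x'$ from part~(b) and $\tilde f$ from $(*)$.
The LRS solution $w=x'+\tilde f$ is as close to $y$ in $\calS_\rho$ as we wish, and $w_{A'}$ is tame.
On $A$ we have
\[w\ge\chi x+\tilde f\ge(\tilde f-f)+(1-\chi)f .\]
The right-hand side tends to $0$ in $\calS_1$ as $\tilde f\to f$ and $t_0\to\infty$.
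Lemma~\ref{lem:cushion} completes the proof.
\end{proof}

\section{Solutions of polynomial growth}
\label{sec:critical}

This section proves Proposition~\ref{prop:critical}.
We find tame solutions as large as $x$, subtract from $x$ its persistent oscillations, and cut off what remains.

\paragraph{Each coordinate has an integer order}
Say that a scalar sequence $u$ has \emph{order at most $k$} if
\[
\sum_{t<n}|u(t)|\lesssim n^k\quad\text{(when $k\ge1$)},\qquad
\sum_t(1+t)^{-k}|u(t)|<\infty\quad\text{(when $k\le0$)}.
\]
Let $k_i$ be the least integer for which this holds of $x_i$, or equivalently of $y_i$.
It exists by the hypotheses on $x$.

Let $\hat u(z)=\sum_tu(t)z^t$. Near a point $\omega$ of the unit circle, write $z=\omega(1-\delta)$.
For $u$ of order at most $k$ and $0<\delta<1$, define $T$ and $F=F^\omega_u$ by
\[
\hat u(z)=T(\delta)+\delta^{-k}F(\delta),\qquad
T(\delta)=\sum_{0\le j\le-k}(-\delta)^j\sum_t\binom tj u(t)\omega^t .
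\]
Thus $T=0$ if $k\ge1$.
Put $\xi=1$ if $k\ge1$, and $\xi=(-1)^{1-k}$ otherwise. Then:
\begin{itemize}
\item[(F1)] $F$ is bounded, and tends to $0$ with $\delta$ if $k\le0$.
\item[(F2)] If $u\in\calS_1$, then $F=O(\delta)$.
\item[(F3)] If $u\ge0$ and $\omega=1$, then $\xi F\ge0$. If moreover $F=O(\delta)$, then $u$ has order at most $k-1$.
\end{itemize}
For $k\ge1$ these follow from partial summation and from taking $\delta=1/n$.
For $k=-p\le0$, the remainder of $(1-\delta)^t$ after the term of degree $p$ has sign $(-1)^{p+1}$.
Its modulus is at most both $\binom tp\delta^p$ and $\binom t{p+1}\delta^{p+1}$, and is asymptotic to the latter as $\delta\to0$.
Dominated convergence and Fatou's lemma give the three claims.

For vector sequences, we use $k_i$ and the corresponding sign $\xi_i$ in coordinate $i$, and $\delta^k$ denotes the diagonal matrix with entries $\delta^{k_i}$.

\paragraph{The equations have a local normal form}
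After invertible row operations and deletion of zero rows, $P$ has independent rows, say $r$ of them.
Put $Q(z)=z^{\deg P}P(1/z)$.
For any solution $w$, $Q\hat w$ is a polynomial of degree less than $\deg P$.

For a set $B$ of all but $r$ coordinates, let $\Delta_B$ be the minor of $Q$ on the columns outside $B$.
Call $B$ \emph{free} if $\Delta_B\ne0$.
In that case let $G^B$ be the projection, over $\RR(z)$, onto $\ker Q$ that keeps the coordinates in $B$.
Its columns outside $B$ are zero, and Cramer's rule gives
\begin{equation}\label{eq:cramer}
G^B_{ij}=\pm\Delta_{(B\setminus\{j\})\cup\{i\}}/\Delta_B\qquad(i\notin B,\ j\in B).
\end{equation}
By the same rule, $\Delta_B(\hat w-G^B\hat w)$ is a polynomial whose degree is bounded in terms of $P$ alone.

Call a free set $B$ \emph{adapted} at $\omega$ if it minimizes $\ord_\omega\Delta_B-\sum_{i\notin B}k_i$.
By \eqref{eq:cramer}, the matrix $H=\delta^kG^B\delta^{-k}$ is then holomorphic at $\delta=0$.
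For a solution $w$ of orders at most $k_i$, the function
\begin{equation}\label{eq:h}
h=F-HF=\delta^k\bigl(\hat w-G^B\hat w+G^BT-T\bigr)
\end{equation}
is rational. It stays bounded as $\delta$ decreases to $0$, by (F1), so it is holomorphic at $0$.

Let $\Omega$ consist of $1$ and of the zeros of modulus one of the nonzero $\Delta_B$.
Let $\Gamma$ be the multiplicative group generated by $\Omega$.
By a diagonal argument, choose $\delta_\nu\to0$ such that $c^\omega=\lim_\nu F^\omega_x(\delta_\nu)$ exists for every $\omega\in\Gamma$.
Taking $w=x$ in \eqref{eq:h} gives $c^\omega=h(0)+H(0)c^\omega$.

If $Y$ is rational and $QY$ is holomorphic at a nonzero point, then the residue of $z^{-t-1}Y$ at that point is a complex LRS solution.
We apply this to $Y=T+\delta^{-k}(h+Hc^\omega)$, which satisfies $QY=Q\hat x$.
It gives the solution $x^\omega(t)=\omega^{-t}\Res_{\delta=0}(1-\delta)^{-t-1}Y$.
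Its coordinates with $k_i\le0$ vanish, and the others are
\begin{equation}\label{eq:xomega}
x^\omega_i(t)=\omega^{-t}\Bigl(c^\omega_i\frac{t^{k_i-1}}{(k_i-1)!}+\text{terms of lower degree}\Bigr).
\end{equation}
Using the same $B$ at $\omega$ and $\bar\omega$ makes $x^{\bar\omega}$ the conjugate of $x^\omega$.

\paragraph{There are tame solutions of the same size as $x$}
We prove part~(a), working at $\omega=1$.
We have $c^1\ge0$, and $c^1_i=0$ if $k_i\le0$.
Let $J=\{i\mid c^1_i=0\}$.
We claim that some real vector $b$ satisfies $\xi_i(H(0)b)_i>0$ for all $i\in J$.

Otherwise, Gordan's alternative gives a row vector $a\ne0$, supported on $J$, with all $\xi_ia_i\ge0$ and $aH(0)=0$.
By \eqref{eq:h}, $aF_x=ah(0)+O(\delta)$, and $ah(0)=ac^1=0$.
By (F2) and (F3), $\sum_i|a_i|\,|F_{y_i}|=O(\delta)$.
So some $y_i$ has order at most $k_i-1$, contrary to the choice of $k_i$.

Now $Q\,\delta^{-k}Hb=0$.
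Add a large multiple of $x^1$ to the solution $\Res_{\delta=0}(1-\delta)^{-t-1}\delta^{-k}Hb$, and shift the result far enough.
This gives a polynomial solution $u^0$ with $u^0_i(t)\asymp(1+t)^{k_i-1}$ for all $t$ if $k_i\ge1$, and $u^0_i=0$ if $k_i\le0$.

For small $\eta>0$, another solution is the sum of the residues at $\delta=0$ and $\delta=-\eta$ of
\[(1-\delta)^{-t-1}\,\frac{\delta}{\delta+\eta}\,\delta^{-k}H(\delta)b .\]
If $k_i\le0$, its $i$-th coordinate is $(-\eta)^{1-k_i}(H(-\eta)b)_i(1+\eta)^{-t-1}$, which is positive and of the required size.
If $k_i\ge1$, that coordinate is a divided difference of order $k_i-1$ of $(1-\delta)^{-t-1}(Hb)_i$, at nodes in $[-\eta,0]$.
It is therefore $O((1+t)^{k_i-1})$, uniformly in $\eta$.
Adding a fixed large multiple of $u^0$ gives $u^\eta$.

\paragraph{The persistent oscillations of $x$ are almost nonnegative}
We use Bochner--Fej\'er summation.
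For a nonempty finite set $\Phi\subseteq\Gamma$, put $\kappa(\omega)=|\Phi\cap\omega\Phi|/|\Phi|$.
Then $\sum_\omega\kappa(\omega)\omega^t=|\sum_{\omega\in\Phi}\omega^t|^2/|\Phi|\ge0$.
For $k_i\ge1$, since $x_i\ge-f_i$, it follows that
\[
\sum_\omega\kappa(\omega)c^\omega_i\omega^{-t}
=\lim_\nu\ \delta_\nu^{k_i}\sum_sx_i(s)(1-\delta_\nu)^s\sum_\omega\kappa(\omega)\omega^{s-t}\ \ge\ 0 .
\]
The group $\Gamma$ is finitely generated and abelian.
Taking for $\Phi$ its torsion subgroup times a large box makes $\kappa$ as close to $1$ on $\Omega$ as we wish.

Given $\varepsilon>0$, we can therefore choose $\Phi$ so that the real LRS solution
\[x^\circ=\sum_{\omega\in\Omega}x^\omega+\sum_{\omega\in\Gamma\setminus\Omega}\kappa(\omega)x^\omega\]
satisfies, for large $t$,
\begin{equation}\label{eq:almost}
x^\circ_i(t)\ge-\varepsilon(1+t)^{k_i-1}\quad(k_i\ge1),\qquad x^\circ_i(t)=0\quad(k_i\le0).
\end{equation}
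By \eqref{eq:xomega} and (F1), the solution $w=x-x^\circ$ satisfies the hypotheses of the next lemma.

\begin{lemma}\label{lem:cut}
Let $w$ be a solution of orders at most $k_i$ such that $F^\omega_w(\delta_\nu)\to0$ for all $\omega\in\Omega$.
There is a constant $C$ with the following property.
For each $\theta\in(0,1)$ and each sufficiently large power of two $n$, there are an integer $\tau\in[n,2n)$ and an LRS solution $\tilde w$ such that, for all $t$,
\[
\bigl|\tilde w_i(t)-w_i(t)\mathbf 1_{t<\tau}\bigr|\le
\begin{cases}
C(1+t)^{k_i-1}\min\bigl(\frac{1+t}n,\frac n{1+t}\bigr)&\text{if }k_i\ge1,\\[2pt]
C\theta\,n^{k_i-1}e^{-t/(4n)}&\text{if }k_i\le0.
\end{cases}
\]
\end{lemma}

\begin{proof}
We combine three standard devices: the Hardy--Littlewood maximal inequality, pivoting on a minor of maximal volume, and a dyadic partition of unity in the manner of Littlewood and Paley.
Implied constants do not depend on $\theta$, $n$, $t$, or the scale $l$ introduced below.

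\emph{Choice of $\tau$.}
Put $a_i=n^{k_i-1}$ if $k_i\ge1$, and $a_i=\theta n^{k_i-1}$ otherwise.
Take $n$ so large that
\begin{equation}\label{eq:tail}
\sum_{t\ge n}t^{-k_i}|w_i(t)|\le\theta\qquad\text{whenever }k_i\le0 .
\end{equation}
Let $g(t)=\sum_i|w_i(t)|/a_i$ and $k^*=\max(1,\max_ik_i)$.
Then $\sum_{n\le t<N}g(t)\lesssim n(N/n)^{k^*}$ for all $N\ge n$.

There is $\tau\in[n,2n)$ such that $\sum_{\tau\le t<\tau+j}g(t)\lesssim j$ for all $j\le n$.
Indeed, if every such $\tau$ started an interval of length at most $n$ with average above $C_1$, we could cover $[n,2n)$ by consecutive intervals of this kind.
This would give $\sum_{n\le t<3n}g(t)>C_1n$, which fails for a large constant $C_1$.

It follows that $\sum_{\tau\le t<\tau+j}g(t)\lesssim j(1+j/n)^{k^*}$ for every $j$.
By partial summation, the generating function $Y$ of $\sigma^\tau w$ satisfies
\begin{equation}\label{eq:Y}
|Y_i(z)|\lesssim a_i/(1-|z|)\qquad(|z|\le1-1/n).
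\end{equation}

\emph{A rational substitute for $Y$ at each scale.}
Fix $c\in(0,1/2]$ such that all zeros of the nonzero $\Delta_B$ in the annulus $1-c\le|z|\le1+c$ belong to $\Omega$.
Fix a power of two $l_0\ge3/c$.
For $\omega\in\Omega$ and a power of two $l\in[l_0,n]$, use the variable $s=l\delta$, so that $z=\omega(1-s/l)$.

Choose $B$ maximizing $|\Delta_B|\prod_{i\notin B}a_i$ at $s=1$.
Each nonzero minor is $\asymp\delta^{\ord_\omega\Delta_B}$ in modulus for $0<\delta\le c$.
So \eqref{eq:cramer} gives $|G^B_{ij}|a_j\lesssim a_i$ for $s\in[1,2]$.
By \eqref{eq:Y}, the rational function
\[Y^{\omega,l}=Y-G^BY\]
satisfies $|Y^{\omega,l}_i|\lesssim a_il$ on that segment.

When $l=n$ and $n$ is large in terms of $\theta$, the chosen $B$ is adapted at $\omega$.
For this scale we also define
\[Y^{\omega,*}=Y-G^BY+G^BT,\]
where $T$ is the Taylor polynomial for $\sigma^\tau w$.
By \eqref{eq:tail}, $|T_i|\lesssim a_in$ for $s\in[1,2]$, so $Y^{\omega,*}$ obeys the same bound as $Y^{\omega,n}$.
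The hypothesis $F^\omega(\delta_\nu)\to0$ is preserved by shifts, so \eqref{eq:h}, applied to $\sigma^\tau w$, gives $h(0)=0$.
Since $Y^{\omega,*}=T+\delta^{-k}h$, its $i$-th coordinate has a pole of order at most $k_i-1$ at $\omega$, and none if $k_i\le1$.

Each of these functions has the same image as $Y$ under $Q$.
Each becomes a polynomial when multiplied by its $\Delta_B$.
Let $D$ bound the degrees of these polynomials and of the minors; it depends only on $P$ and the $k_i$.
By B\'ezout's identity, fix polynomials $\pi_\omega$, for $\omega\in\Omega$, with sum $1$, such that $\pi_\omega$ vanishes to order at least $D$ at the other points of $\Omega$.

A polynomial of degree at most $D$ that is bounded by $1$ on $[1,2]$ is $O((1+|s|)^D)$ everywhere.
Also $|\pi_\omega/\Delta_B|\lesssim|\delta|^{-\ord_\omega\Delta_B}$ on the annulus.
Therefore, on the annulus,
\begin{equation}\label{eq:band}
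|\pi_\omega Y_i^{\omega,l}|\lesssim a_i\,l\,(|s|+1/|s|)^D ,
\end{equation}
and likewise for $Y^{\omega,*}$ with $l=n$.

\emph{Gluing the scales.}
Let $\varphi(s)=(1+s)^{-2D-5}\sum_{j=0}^{D+2}\binom{2D+5}js^j$.
Then $1-\varphi=O(s^{D+3})$ at $0$, and $\varphi=O(s^{-D-3})$ at infinity.
For each $\omega$, with $\delta=1-z/\omega$, the functions
\[
\psi_{l_0}=1-\varphi(l_0\delta),\qquad
\psi_l=\varphi(l\delta/2)-\varphi(l\delta)\quad(l_0<l\le n),\qquad
\psi_*=\varphi(n\delta)
\]
have sum $1$. Hence the rational function
\[\tilde Y=\sum_{\omega\in\Omega}\pi_\omega\Bigl(\psi_*Y^{\omega,*}+\sum_l\psi_lY^{\omega,l}\Bigr)\]
satisfies $Q\tilde Y=QY$. Define
\[
\tilde w(t)=w(t)\mathbf 1_{t<\tau}+\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|z|=1-c}z^{\tau-t-1}\tilde Y(z)\,dz .
\]
With $Y$ in place of $\tilde Y$, this formula would give $w$.
Since $Q(\tilde Y-Y)=0$, the sequence $\tilde w$ is a solution.
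It is an LRS because $\tilde Y$ is rational.

\emph{Estimating the integral.}
Let $W=\pi_\omega\psi_lY^{\omega,l}$ or $W=\pi_\omega\psi_*Y^{\omega,*}$ be a term of $\tilde Y$.
Its only possible poles in the annulus are $s=-1$, $s=-2$ and, for a starred term, $s=0$.
By \eqref{eq:band}, $|W_i|\lesssim a_il$ on the circles of radius $1/4$ around these three values of $s$.
Moreover $|W_i|\lesssim a_il|s|^{-3}$ at the points of the annulus with $|s|\ge3$; for $l=l_0$ this holds because $s$ is bounded there.
In particular $|W_i|\lesssim a_il^{-2}$ on both boundary circles, and summing gives $|\tilde Y_i|\lesssim a_i$ on them.

If $t<\tau$, the $i$-th coordinate of the integral is therefore $O(a_i(1-c)^{\tau-t})$.
Since $n\le(1+t)(1+\tau-t)$ and $t<2n$, this implies the stated bounds.

If $j=t-\tau\ge0$, move the contour to $|z|=1+c$, where the integral is $O(a_i(1+c)^{-j})$.
It remains to bound the residues.
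By the small circles, those of $W$ at $s=-1$ and $s=-2$ contribute $O(a_ie^{-j/(2l)})$.
For an unstarred term they also contribute $O(a_i(1+j)^2/l^2)$.
If $cl/(1+j)<3$, this follows from the previous bound.
Otherwise it follows by integrating over the circle $|s|=cl/(1+j)$, on which $|z|^{-j-1}\le2$.
Taking the smaller of the two bounds and summing over the powers of two $l\le n$ gives $O(a_ie^{-j/(4n)})$.

Finally, a pole at $s=0$ occurs only if $k_i\ge2$.
It has order at most $k_i-1$, and its Laurent coefficients in $s$ are $O(a_in)$.
Its contribution is thus $O(a_i(1+j/n)^{k_i-2})$, which is $O(n\,t^{k_i-2})$.
Since $t\asymp n+j$ and $j>t-2n$, all these contributions satisfy the stated bounds.
\end{proof}

\paragraph{Averaging over many cutoff times makes the error small}
We now prove part~(b).
Given $\varepsilon$, take $x^\circ$ as in \eqref{eq:almost}, and let $C$ be the constant of Lemma~\ref{lem:cut} for $w=x-x^\circ$.
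Choose $\theta$ with $C\theta\le\varepsilon$, and an integer $L\ge4C/\varepsilon$.
Apply the lemma with $n_j=2^jn_0$ for $j=1,\dots,L$, where $n_0\ge t_0$ is a large power of two.
This gives times $\tau_j$ and solutions $\tilde w^j$. Put
\[
\chi=\frac1L\sum_j\mathbf 1_{t<\tau_j},\qquad
\tilde w=\frac1L\sum_j\tilde w^j,\qquad
u=\frac1L\sum_ju^{1/(4n_j)} .
\]

For every $t$, we have $\sum_j\min\bigl(\frac{1+t}{n_j},\frac{n_j}{1+t}\bigr)\le4$.
So, for $n_0$ large, the lemma and \eqref{eq:almost} give
\[|\tilde w-\chi w|\le C'\varepsilon u,\qquad(1-\chi)x^\circ\ge-C'\varepsilon u\]
coordinatewise, where $C'$ depends only on the $k_i$ and the constants of part~(a).
Consider the LRS solution
\[
x'=x^\circ+\tilde w+3C'\varepsilon u
=\chi x+(1-\chi)x^\circ+(\tilde w-\chi w)+3C'\varepsilon u .
\]
It satisfies $x'\ge\chi x+C'\varepsilon u$.
For large $t$ we have $\chi(t)=0$ and $x'_i(t)\asymp u_i(t)$, which is the required behaviour.

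Lastly, $|x'-x|\le(1-\chi)|w|+4C'\varepsilon u$.
In each norm of $\calS_\rho$ with $\rho>1$, the second term is $O(\varepsilon)$, and the first tends to $0$ as $n_0\to\infty$.
This proves Proposition~\ref{prop:critical}, and with it Theorems~\ref{thm:dense} and~\ref{thm:main}.\qed

\section{Reduction to polyhedral invariants}

Semialgebraic sets cannot always be replaced by polyhedra.
Let the loop start at $(1,0)$ and apply the rotation with cosine $3/5$ and sine $4/5$.
Then $C_\infty$ is the unit disc, while the only polyhedral inductive invariant is the whole plane; compare~\cite{FLOOPW}.
We give a condition that excludes this phenomenon.

Let $E_0+\lambda E_1$ be the matrix obtained from \eqref{eq:dual}, using rational generators of $X$ and $R$.
A \emph{resonance} is a complex number $\alpha\ne0$ such that $\alpha$ and $|\alpha|$ are each a root of some nonzero minor of this matrix, and $\alpha/|\alpha|$ is not a root of unity.
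The existence of a resonance is decidable by computing with algebraic numbers.

\begin{theorem}\label{thm:poly}
If there is no resonance, the invariants in Theorem~\ref{thm:main} and Corollary~\ref{cor:sep} can be taken to be convex polyhedra with real algebraic coefficients.
In particular, for such a loop and a bounded rational polyhedron $Z$, the procedure of Corollary~\ref{cor:sep} decides whether such a polyhedral inductive invariant avoids $Z$, except possibly when $C_\infty$ meets $Z$ but not its interior.
\end{theorem}

\begin{proof}
Call $\alpha\ne0$ \emph{critical} for a polynomial matrix $P$ if some set of columns has smaller rank at $\alpha$ than over $\RR(\lambda)$.
The critical numbers of \eqref{eq:pencil} are roots of nonzero minors of $E_0+\lambda E_1$.
So this matrix has the following property: if $\alpha$ and $|\alpha|$ are critical, then $\alpha/|\alpha|$ is a root of unity.

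The property is preserved by rescaling, by invertible row operations, and by passing to $P_A$.
It also passes to the matrix $P'$ of Lemma~\ref{lem:lift}.
Indeed, for $S\subseteq A'$, the identity $\rank P'_S=\rank P_{A\cup S}-\rank P_A$ holds over $\RR(\lambda)$ and at every nonzero number that is not critical for $P$.

\paragraph{The tame approximations have no dominant irrational rotation}
We claim that, in each coordinate of the tame solutions built for Theorem~\ref{thm:dense}, the characteristic roots of largest modulus are positive multiples of roots of unity, unless the coordinate is eventually zero.

Outside $A$ this holds by induction.
All our cushions have only positive roots, and in Lemma~\ref{lem:cushion} they have a strictly larger exponential rate than the exponentially decaying coordinates of $w$.
There remain the coordinates with $k_i\ge1$ in the third case of the proof. Their roots of modulus one lie in $\Gamma$.
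The elements of $\Omega\setminus\{1\}$ are inverses of critical numbers, so it suffices to show that $1$ is critical in that case.

The matrix $P(1)$ has a nonzero nonnegative kernel vector.
If some $k_i\ge1$, take the coefficient of highest degree in $u^0$.
Otherwise take a limit point of $u^\eta(0)/|u^\eta(0)|$ as $\eta\to0$.
Choose such a vector with minimal support $S$; then $\ker P_S(1)$ is a line.
If $1$ were not critical, $\ker P_S(\mu)$ would be a line varying continuously with $\mu$ near $1$, and would contain a positive vector.
This contradicts the existence of the row combination $p$, which is positive just to the right of $1$.

\paragraph{Such solutions lie in finitely generated recurrent cones}
We use Soittola's theorem~\cite{Soi76}; see also~\cite[Ch.~8]{BR11}.
Let $u$ be a nonnegative real LRS. Suppose that, for some $N\ge1$, each subsequence $(u(Nt+j))_t$ is eventually zero or has a unique characteristic root of largest modulus.
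The theorem states that $u$ then belongs to a cone that is generated by finitely many nonnegative sequences and is stable under $\sigma$.

By tameness and the claim, this applies to each coordinate of our approximations.
Intersect the product of the resulting cones with the space of solutions of \eqref{eq:pencil}.
This gives a finitely generated, $\sigma$-stable cone of nonnegative solutions.
Its values at time $0$ give a finitely generated recurrent cone $S$ of affine functions, and $I_S$ is a polyhedron.
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sep} now apply, with the search restricted to conjunctions of linear inequalities.
\end{proof}

\section{Perspectives}

The undecidability results of~\cite{Mon19,Mon26} justify heuristics for programs with arbitrary control flow.
For a single-path loop, on a bounded region, the precision lost by a convex analysis can be made as small as desired, and the analysis can certify this by exhibiting both $C_n$ and $I$.

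Our algorithm is an exhaustive search, and we give no bound on its running time.
A rate of convergence of $C_n$ to $C_\infty$ would be the first step towards a practical method.
We do not treat the tangent case of Corollary~\ref{cor:sep}, nor optimality over the integers or in the presence of strict inequalities.
For resonant loops, we do not know whether the intersection of all polyhedral inductive invariants, which may be larger than $C_\infty$, can also be approximated.

\end{document}
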